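\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Poisson Resetting from Ridge Regression:\\ Sharp Identification on an Arbitrary Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resetting least-squares gradient flow at renewal times produces a spectral filter. Jolakoski showed that if this filter equals the ridge filter at every positive curvature, then the resets are Poisson. We determine what follows when the filters agree only on an arbitrary set of curvatures, and only within an arbitrary tolerance $\eps\ge0$. At matched mean reset time, the largest possible Kolmogorov distance from the exponential law is comparable, with absolute constants, to a single index computed from the set and the tolerance. Under an explicit high-frequency condition, the ratio of the two tends to $\pi$. In particular, exact agreement with penalty $\lambda$ forces Poisson resetting if and only if $\sum_\mu(\mu+\lambda)^{-1}=\infty$. For a finite design with bounded spectrum, the largest distance is asymptotic to $\pi/(2\sqrt{eT})$, where $T=\sum_\mu(1+\mu/\lambda)$ runs over the distinct positive eigenvalues. For approximate agreement on a bounded window it has order $(\log(1/\eps))^{-1/2}$, and we compute the leading constant. The results concern continuous-time gradient flow on quadratic objectives with isotropic resetting.
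\end{abstract}

\section{Introduction}

Ridge regression retains the fraction $\mu/(\mu+\lambda)$ of the least-squares solution in an eigendirection of curvature $\mu$ \cite{HK}. Optimization dynamics can produce the same shrinkage without a penalty. Geometric averaging of gradient iterates does so \cite{NR,WBY}, as does averaging gradient flow over an exponential time \cite{Tib}. One may then ask how much the shrinkage reveals about the dynamics behind it.

Stochastic resetting \cite{EM,EMS} gives this question a precise form. Jolakoski \cite{Jol} showed that gradient flow reset to the origin at Poisson rate $\lambda$ has the ridge estimator as its stationary mean, and that no other renewal law reproduces the ridge filter for all $\mu>0$. This uniqueness theorem needs exact equality on a half-line, whereas a regression problem evaluates the filter only on its own spectrum. The possibility of other laws matching ridge on a finite spectrum is noted in \cite{Jol}, but is not quantified there.

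Several classical theories address parts of the problem. M\"untz-type theorems give sets on which a Laplace transform determines a measure \cite{Fel,BE}, and have been used to characterize the exponential law \cite{Lin}. For finitely many exact values, the Chebyshev--Markov--Stieltjes inequalities bound a distribution function in terms of quadrature weights that are defined implicitly \cite{KS}. Tauberian remainder theory gives logarithmic rates from information on a whole interval \cite[Ch.~VII]{Kor}. Closest to our result is Newman's M\"untz--Jackson theorem \cite{New74}; see also \cite{Odo} and \cite[Ch.~11]{LGM}. It measures uniform approximation by arbitrary powers through $\max_{\Re z=1}|B(z)/z|$, where $B$ is a Blaschke product. Our index is modeled on Newman's. His theorem concerns continuous targets and exact data, while Kolmogorov distance involves discontinuous targets and is controlled here only through positivity.

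We prove matching upper and lower bounds that hold uniformly over all sets of curvatures and all tolerances, and we identify the sharp asymptotic constant. The uniqueness theorem of \cite{Jol} is one case in which the bounds vanish. We know of no earlier two-sided estimate in this generality. The proof borrows four tools: principal representations \cite{KS}, Newman's contour kernel \cite{New80}, Beurling's majorant \cite{Vaa}, and Fekete's choice of interpolation points \cite{ST}. The constant $\pi$ also occurs in the sharp one-sided form of Ingham's Tauberian theorem \cite{DV}.

Section~\ref{sec:main} states the theorem. Sections~\ref{sec:exact} and~\ref{sec:tol} prove the upper bounds for exact and approximate agreement. Section~\ref{sec:lower} constructs reset laws that give the lower bounds. Section~\ref{sec:examples} evaluates the index for finite designs and for intervals. Supporting calculations are in the appendices.

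\section{Linear Models: Ridge Agreement on a Prescribed Spectrum}
\label{sec:main}

Put $H=X^\top X$ and $b=X^\top y$. The flow $\dot w=-Hw+b$ is returned to $0$ after independent intervals distributed as $S$, where $S>0$ almost surely and $\E S<\infty$. In equilibrium, the time since the last reset has density $p(s)=\Pr(S>s)/\E S$. Averaging the flow over this age gives the stationary mean \cite{Jol}
\[
m_\infty=g_S(H)H^+b,\qquad g_S(\mu)=1-\int_0^\infty e^{-\mu s}p(s)\,ds .
\]
Given $\lambda>0$, a set $\Lambda\subset(0,\infty)$ and $\eps\ge0$, consider the laws with
\begin{equation}
\Bigl|g_S(\mu)-\frac{\mu}{\mu+\lambda}\Bigr|\le\eps\qquad\text{for all }\mu\in\Lambda .
\label{eq:agree}
\end{equation}
Call $S$ \emph{calibrated} if $\E S=1/\lambda$. The quantity to be determined is
\[
\Delta(\Lambda,\eps)=\sup\Bigl\{\sup_{s\ge0}\bigl|\Pr(S>s)-e^{-\lambda s}\bigr| : S\text{ is calibrated and satisfies \eqref{eq:agree}}\Bigr\}.
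\]

Let $Z=\{1+\mu/\lambda:\mu\in\Lambda\}$. For $\eps=0$, the \emph{resolved spectrum} is $F=Z$. For $\eps>0$, a resolved spectrum is any finite set $F\subset\overline Z$ that maximizes
\begin{equation}
V(F)=\det\Bigl(\frac{1}{\eps^2(\zeta+\zeta')}\Bigr)_{\zeta,\zeta'\in F},\qquad V(\emptyset)=1 .
\label{eq:volume}
\end{equation}
Appendix~\ref{app:main} shows that a maximizer exists. For any $F\subset[1,\infty)$, define
\[
D_F(\omega)=\sum_{\zeta\in F}\frac{2\zeta}{\zeta^2+\omega^2},\qquad
\eta_F=\sup_{\omega\ge1}\frac{e^{-D_F(\omega)}}{\omega}.
\]
Since $D_F(0)/(1+\omega^2)\le D_F(\omega)\le D_F(0)$, the index $\eta_F$ vanishes exactly when $\sum_{\zeta\in F}1/\zeta=\infty$.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ with the following properties. Let $\lambda>0$, $\Lambda\subset(0,\infty)$ and $\eps\ge0$ be arbitrary, and let $F$ be a resolved spectrum.
\begin{enumerate}
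\item[(i)] We have $c\,\eta_F\le\Delta(\Lambda,\eps)\le C\,\eta_F$.
\item[(ii)] We have $\Delta(\Lambda,\eps)/\eta_F\to\pi$ along every sequence of such problems for which
\begin{equation}
\eta_F>0\quad\text{and}\quad e^{-D_F(0)}/\eta_F\to0 .
\tag{HF}\label{eq:HF}
\end{equation}
\item[(iii)] Every law satisfying \eqref{eq:agree}, calibrated or not, obeys
\[
\Bigl|\frac{\Pr(S>s)}{\lambda\,\E S}-e^{-\lambda s}\Bigr|\le C\eta_F\qquad\text{whenever }\lambda s>C\eta_F .
\]
\end{enumerate}
The lower bounds in (i) and (ii) hold even among laws with smooth densities.
\end{theorem}

Some condition is needed in (ii), since $\Delta\le1=\eta_F$ when $F$ is empty. Condition \eqref{eq:HF} holds in every asymptotic example of Section~\ref{sec:examples}.

\begin{corollary}
\label{cor:unique}
The exponential law of rate $\lambda$ is the only reset law whose filter equals the ridge filter on $\Lambda$ if and only if $\sum_{\mu\in\Lambda}(\mu+\lambda)^{-1}=\infty$.
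\end{corollary}

\begin{proof}
If the sum diverges, (iii) gives $\Pr(S>s)=\lambda\,\E S\,e^{-\lambda s}$ for $s>0$. Letting $s\downarrow0$ gives $\lambda\,\E S=1$. If the sum converges, (i) gives $\Delta(\Lambda,0)>0$.
\end{proof}

This qualitative consequence is close to the classical uniqueness results cited above. Unlike the M\"untz density condition $\sum\mu/(1+\mu^2)=\infty$, it allows the curvatures to tend to zero arbitrarily fast. Thus the spectrum of any one positive compact operator of infinite rank identifies Poisson resetting.

\subsection{Spectral interpretation}

Rescaling time, we take $\lambda=1$ in all proofs. An \emph{age density} is a bounded, nonincreasing, right-continuous probability density $p$ on $[0,\infty)$. It corresponds to the reset law $\Pr(S>s)=p(s)/p(0)$, which is calibrated when $p(0)=1$. Put
\[
G(s)=p(s)-e^{-s}\quad(s\ge0),\qquad G(s)=0\quad(s<0),
\]
and write $\widehat f(z)=\int e^{-zs}f(s)\,ds$. Then $\widehat G(0)=0$, and \eqref{eq:agree} says that $|\widehat G(\zeta-1)|\le\eps$ on $\overline Z$. If $p(0)\le1$, monotonicity of $p$ gives, for every $h>0$,
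\begin{equation}
\|G\|_\infty\le h+\sup\{|G(s)|:s\ge0,\ e^{-s}\ge h\},
\label{eq:tail}
\end{equation}
where $\sup\emptyset=0$. Indeed, for $h\le1$ and $s\ge\log(1/h)$ we have $-h\le G(s)\le h+G(\log(1/h))$.

When $D_F(0)<\infty$, let
\[
B_F(z)=\prod_{\zeta\in F}\frac{\zeta-z}{\zeta+z},\qquad \rho(t,\zeta)=\frac{|t-\zeta|}{t+\zeta}.
\]
By Cauchy's determinant formula, adding a point $\zeta$ to $F$ multiplies $V(F)$ by $B_F(\zeta)^2/(2\eps^2\zeta)$. For $\eps>0$, a resolved spectrum therefore satisfies
\begin{align}
|B_F(\zeta)|&\le\eps\sqrt{2\zeta}&&(\zeta\in\overline Z),\label{eq:cover}\\
|B_{F\setminus\{\zeta\}}(\zeta)|&\ge\eps\sqrt{2\zeta}&&(\zeta\in F).\label{eq:sep}
\end{align}

The following picture motivates the proofs. Multiplication by $B_F$ makes a perturbation invisible on $F$, and delays its component at frequency $\omega$ by the time $D_F(\omega)$. Near time $s$, a monotone survival function can oscillate about $e^{-s}$ at frequency $\omega$ with amplitude about $\pi e^{-s}/\omega$, the extreme shape being a sawtooth. Optimizing over $\omega$ suggests the value $\pi\eta_F$.

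We need some regularity of the index, proved in Appendix~\ref{app:main}. We drop the subscript $F$ when there is no ambiguity. Constants are absolute unless a subscript shows their dependence, and may change from line to line.

\begin{lemma}
\label{lem:delay}
Suppose $D(0)<\infty$. For $\omega\ge1$ put $Y(\omega)=D(\omega)+\log(\eta\omega)\ge0$, and let $\omega_*$ attain the supremum defining $\eta$.
\begin{enumerate}
\item[(a)] We have $\omega^{-2}\sum_{\zeta\in F}\zeta^{-3}\le\omega|D'(\omega)|\le3(1+Y(\omega))$. If $\omega\ge\omega_*$, then $Y(\omega)\le\log\omega$.
\item[(b)] Under \eqref{eq:HF}, $Y\to\infty$ uniformly on bounded sets, and $\omega_*\to\infty$.
\item[(c)] Fix $\kappa\ge1$, and suppose that $F'\subset F$ satisfies
\[
D_F(\omega)-D_{F'}(\omega)\le\frac{\kappa}{\omega}\bigl[\log(2\omega)+\log(1+Y(\omega))\bigr]\qquad(\omega\ge1).
\]
Then $\eta_F\le\eta_{F'}\le C_\kappa\eta_F$. If $F$ satisfies \eqref{eq:HF}, so does $F'$, and $\eta_{F'}/\eta_F\to1$.
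\end{enumerate}
\end{lemma}

Each term of $D(\omega)$ is at most $1/\omega$, so (c) covers the deletion of one point, with $\kappa=2$.

\section{Exact Agreement: Comparison with a Discrete Reset Law}
\label{sec:exact}

\begin{proposition}
\label{prop:exact}
Let $F\subset(1,\infty)$ be finite, and let $p$ be an age density with $\widehat G(\zeta-1)=0$ for $\zeta\in F$. Then $|G(s)|\le C\eta$ for $s\ge C\eta$. If $p$ is calibrated, then $\|G\|_\infty\le C\eta$. Under \eqref{eq:HF}, the latter bound improves to $(\pi+o(1))\eta$, uniformly in $p$.
\end{proposition}

The proof occupies this section. The case $F=\emptyset$ is immediate from $p(s)\le1/s$ and $p(s)\le p(0)$. By Lemma~\ref{lem:delay}(c), we may delete a point if necessary and assume $|F|=2N-1$. Then $G$ is orthogonal to the $2N$ exponentials $e^{-\mu s}$ with $\mu\in\mathcal M:=\{0\}\cup(F-1)$.

We use a standard consequence of Rolle's theorem. A nonzero sum $\sum_iP_i(s)e^{a_is}$, with distinct real $a_i$ and real polynomials $P_i$, has at most $\sum_i(1+\deg P_i)-1$ real zeros, counted with multiplicity.

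\subsection{A comparison law with finitely many reset times}

A family of $2N$ continuous functions on a compact interval is a \emph{Chebyshev system} if every nontrivial combination has at most $2N-1$ zeros. For such a system and any finite positive measure of infinite support, there is a positive measure with exactly $N$ atoms, all interior, that has the same $2N$ integrals. This is the lower principal representation \cite[Ch.~II, \S\S2--3]{KS}.

On the compact interval $[0,\infty]$, take the functions $1$ and $(1-e^{-\mu s})/(\mu s)$ for $\mu\in F-1$. If $f$ is a nontrivial combination, then $sf(s)$ has at most $2N$ real zeros, so $f$ has at most $2N-1$ finite zeros. If $f(\infty)=0$, then $sf(s)$ has no linear term and the count drops by one. Hence these functions form a Chebyshev system.

Apply the representation to $se^{-s}ds$, whose integrals are $1/(1+\mu)$ for $\mu\in\mathcal M$. We obtain weights $w_j>0$ at nodes $0<s_1<\dots<s_N<\infty$. Then
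\[
p_*=\sum_{j=1}^N\frac{w_j}{s_j}\mathbf 1_{[0,s_j)}
\]
is an age density, and its discrepancy $G_*=p_*-e^{-s}$ satisfies $\widehat G_*=0$ on $\mathcal M$. Put $s_0=0$ and $M=\|G_*\|_\infty$. Let $p_j$ be the value of $p_*$ on $I_j=(s_{j-1},s_j)$, and set $p_{N+1}=0$.

We claim that if $p\ne p_*$, then $p-p_*$ takes both strict signs on every $I_j$. This difference is nonincreasing on each $I_j$ and nonnegative beyond $s_N$. If the claim failed, $(0,\infty)$ could be divided into at most $2N$ intervals on each of which the difference has one weak sign. After merging intervals, the signs alternate across $k\le2N-1$ points. Some combination of $k+1$ of our exponentials has simple zeros at these points and no others. Its product with $p-p_*$ has one sign and integral zero, which forces $p=p_*$.

It follows that $p_{j+1}\le p(s_j)\le p_j$, and this also holds if $p=p_*$. The claim applies to the density $e^{-s}$ too. In particular $p_1<1$ and $M\le1$. Since $p(s_j)-e^{-s_j}$ lies between the one-sided limits of $G_*$ at $s_j$,
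\begin{equation}
|G(s_j)|\le M\qquad(1\le j\le N).
\label{eq:nodes}
\end{equation}
Because $p_*$ is constant between nodes, $e^{-s_{j-1}}-e^{-s_j}\le2M$ and $e^{-s_N}\le M$. Monotonicity of $p$ now gives $|G|\le3M$ on $[s_1,\infty)$, and on all of $[0,\infty)$ if $p(0)=1$.

If $M\le1/4$, then $1-e^{-s_1}\le2M$ gives $s_1\le4M$. If $M>1/4$, then $|G(s)|\le1\le4M$ for $s\ge4M$. In both cases $|G(s)|\le4M$ for $s\ge4M$. The first two assertions of Proposition~\ref{prop:exact} thus reduce to $M\le C\eta$.

\subsection{The transform of the comparison law}

Fix $\theta\in(0,1)$. The function $G_*$ changes sign once inside each $I_j$ and once at each node, and it is negative beyond $s_N$. Choose a nontrivial combination $Q$ of $e^{\theta s}$ and the $e^{-\mu s}$, $\mu\in\mathcal M$, that vanishes at these $2N$ points. By the zero count, these zeros are simple, there are no others, and the coefficient of $e^{\theta s}$ is nonzero. Normalize that coefficient to $1$. Then $QG_*\le0$, so orthogonality gives $\int e^{\theta s}G_*\le0$. Since $G_*\ge-\min(M,e^{-s})$,
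\[
\int_0^\infty e^{\theta s}|G_*(s)|\,ds\le2\int_0^\infty e^{\theta s}\min(M,e^{-s})\,ds\le\frac{2M^{1-\theta}}{\theta(1-\theta)} .
\]
This bounds $\widehat G_*$ on the half-plane $\Re z>-\theta$. Dividing by the Blaschke factors of its zeros $\zeta-1$ preserves the bound. With $w=z+\theta$ and $a=\zeta-1+\theta\in[\theta\zeta,\zeta]$, we have
\[
\log\Bigl|\frac{w+a}{w-a}\Bigr|=\operatorname{artanh}\frac{2a\Re w}{a^2+|w|^2}\ge\frac{2\zeta\Re w}{\zeta^2+|w|^2/\theta}.
\]
Consequently, for $\Re z\ge0$,
\begin{equation}
|\widehat G_*(z)|\le C_\theta M^{1-\theta}\exp\Bigl(-(\Re z+\theta)\,D\bigl(|z+\theta|/\sqrt\theta\bigr)\Bigr).
\label{eq:transform}
\end{equation}

\subsection{From the transform to the survival function}

\begin{lemma}
\label{lem:local}
Put $M'=\max(M,\eta)$. For each $\delta\in(0,1)$ there is $\Omega_\delta\ge1$, independent of $F$, such that
\[
|G_*(s)|\le\frac{\pi e^{2\delta-s}}{\Omega}+\delta M'
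\qquad\text{if }s\ge0,\quad\Omega\ge\Omega_\delta,\quad D(\Omega)\ge s+\delta .
\]
\end{lemma}

\begin{proof}
Set $\theta=e^{-\delta/2}$ and $R=\theta\Omega$. In this proof, $o(\cdot)$ refers to $\Omega\to\infty$ at fixed $\delta$, uniformly in $F$ and $s$. For a kernel $k$, write $k_R(t)=Rk(Rt)$.

For large $\Omega$ we have $R+1\le\sqrt\theta\,\Omega$. Since $e^{-D(\Omega)}\le\eta\Omega$, estimate \eqref{eq:transform} gives
\[
|\widehat G_*(z)|\le C_\delta M'\Omega^\theta e^{-(s+\delta)\Re z}\qquad(|z|\le R,\ \Re z\ge0).
\]
Let $k\in L^1$ have Fourier transform $(1-\xi^2)_+$. Then
\[
(G_**k_R)(t)=\frac1{2\pi i}\int_{-iR}^{iR}\widehat G_*(z)e^{zt}\Bigl(1+\frac{z^2}{R^2}\Bigr)dz .
\]
As in \cite{New80}, we use the right semicircle, where $|1+z^2/R^2|=2\Re z/R$. Moving the contour there yields, for $t\le s+\delta/2$,
\begin{equation}
|(G_**k_R)(t)|\le C_\delta M'\Omega^\theta\int_{-\pi/2}^{\pi/2}R\cos\vartheta\;e^{-\delta R\cos\vartheta/2}\,d\vartheta
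\le C_\delta M'\Omega^{\theta-1}=o(M').
\label{eq:low}
\end{equation}

Beurling's function $\mathcal B$ is entire of exponential type $2\pi$. On the real line it satisfies $\mathcal B\ge\operatorname{sgn}$, $\int(\mathcal B-\operatorname{sgn})=1$ and $\mathcal B'\in L^1$ \cite{Vaa}. Put $q(t)=\frac12[\mathcal B(\theta t/2\pi)-\operatorname{sgn}t]$. Then $q\ge0$ and $\int q=\pi/\theta$. The distributional derivative of $q$ is $\psi$ minus a unit mass at $0$, where $\psi\in L^1$ has Fourier transform supported in $[-\theta,\theta]$.

Convolve $\psi$ with a Schwartz function whose transform is $(1-\xi^2)^{-1}$ on $[-\theta,\theta]$. This gives $\varphi\in L^1$ with $\psi=k*\varphi$. Therefore
\[
(G_**\psi_R)(s)=\int\varphi(t)\,(G_**k_R)(s-t/R)\,dt=o(M').
\]
Here we used \eqref{eq:low} for $|t|\le\delta R/2$, and the bound $M\|k\|_1$ elsewhere.

Now localize by setting $f(t)=(1-|t-s|/\delta)_+\,G_*(t)$. We have
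\[
|((f-G_*)*\psi_R)(s)|\le M\int\min\Bigl(1,\frac{|t|}{\delta R}\Bigr)|\psi(t)|\,dt=o(M'),
\]
so $(f*\psi_R)(s)=o(M')$. All jumps of $G_*$ are downward, including the one at $0$. Hence $df\le(e^{\delta-s}+M/\delta)\,dt$ as measures, and
\[
f*\psi_R-f=q(R\,\cdot)*df\le\frac{\pi}{\theta R}\Bigl(e^{\delta-s}+\frac M\delta\Bigr)
\]
almost everywhere. By right continuity the resulting inequality holds at $s$. Thus $-G_*(s)\le\pi e^{2\delta-s}/\Omega+o(M')$. Using $q(-t)$ in place of $q(t)$ reverses the sign of the unit mass and gives the same bound for $G_*(s)$.
\end{proof}

Put $h=e^{\delta-D(\Omega_\delta)}$. For $s\ge0$ with $e^{-s}\ge h$, take $\Omega=\max(\Omega_\delta,e^{-s-\delta}/\eta)$. In either case of the maximum, $D(\Omega)\ge s+\delta$. Also $e^{-s}/\Omega\le e^\delta\eta$. Lemma~\ref{lem:local} and \eqref{eq:tail} give
\[
M\le\pi e^{3\delta}\eta+\delta M'+e^\delta\,\Omega_\delta\,e^{-Y(\Omega_\delta)}\eta .
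\]
Taking $\delta=1/2$ proves $M\le C\eta$. Under \eqref{eq:HF}, the last term is $o(\eta)$ for each fixed $\delta$, by Lemma~\ref{lem:delay}(b). Hence $M\le(\pi+o(1))\eta$.

It remains to transfer this constant to every calibrated $p$. Assume \eqref{eq:HF} and fix $\nu>0$. For fixed $\delta$ and $\Omega\ge\Omega_\delta$ we have $e^{-D(\Omega)}=o(\eta)$. Lemma~\ref{lem:local} therefore eventually gives
\[
e^s|G_*(s)|\le\frac{\pi e^{2\delta}}{\Omega}+\frac{C\delta}{\nu}\qquad\text{when }s\ge0,\ e^{-s}\ge\nu\eta/e .
\]
As $\delta$ and $\Omega$ are arbitrary, $p_*(s)=(1+o(1))e^{-s}$ uniformly on this range. Since $p_*$ is constant between nodes, every $a\ge0$ with $e^{-a}\ge\nu\eta$ is followed by a node $s_j=a+t$ with $0\le t=o(1)$, uniformly in $a$.

Consider the function equal to $e^{-s}$ for $s<t$ and to $e^{-t}p(s-t)$ for $s\ge t$. It is nonincreasing because $p(0)=1$. Its discrepancy is $e^{-t}G(s-t)$, whose transform vanishes on $\mathcal M$. It is thus an age density to which \eqref{eq:nodes} applies, and we obtain $|G(a)|\le e^tM$. By \eqref{eq:tail}, $\|G\|_\infty\le(\pi+\nu+o(1))\eta$. Letting $\nu\downarrow0$ completes the proof of Proposition~\ref{prop:exact}.

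\section{Beyond Exact Agreement: Arbitrary Spectra and Tolerances}
\label{sec:tol}

We now prove the upper bounds in Theorem~\ref{thm:main}. For $\eps=0$, choose finite sets $F'\subset F$ with $D_{F'}(0)\to D_F(0)$. If the limit is finite, then $D_{F'}\to D_F$ uniformly. Otherwise $D_{F'}\to\infty$ locally uniformly. In both cases $\eta_{F'}\to\eta_F$, and Proposition~\ref{prop:exact} gives all three upper bounds. For (ii), choose $F'$ in each problem so that $D_F(0)-D_{F'}(0)\to0$ along the sequence.

Let $\eps>0$. We will remove a few points from $F$, and then correct $p$ so that it matches ridge exactly on those that remain.

\subsection{Thinning the resolved spectrum}

Fix $\kappa\ge1$, and let $n_m=|F\cap[2^m,2^{m+1})|$ for $m\ge0$. From each nonempty block remove its smallest
\[
r_m=\lceil3m+\log n_m+\kappa\rceil
\]
points, or all its points if there are fewer. Call the remaining set $F'$. Then $F'\subset(1,\infty)$.

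Lemma~\ref{lem:delay}(a) gives $n_m\le3\cdot8^{m+1}\omega^2(1+Y(\omega))$ for every $\omega\ge1$. Therefore
\begin{align*}
D_F(\omega)-D_{F'}(\omega)&\le C\sum_{m\ge0}\bigl[m+\kappa+\log\omega+\log(1+Y(\omega))\bigr]\frac{2^m}{4^m+\omega^2}\\
&\le\frac{C\kappa}{\omega}\bigl[\log(2\omega)+\log(1+Y(\omega))\bigr],
\end{align*}
where we split the sum at $2^m=\omega$. So Lemma~\ref{lem:delay}(c) applies to $F'$.

Let $\zeta\in F'$ lie in block $m$, and put $E_\zeta=(F'\setminus\{\zeta\})\cup\{1\}$. Each of the $r_m$ points $\zeta'$ removed from this block satisfies both $\rho(\zeta',\zeta)\le1/3$ and $\rho(\zeta',\zeta)\le\rho(1,\zeta)$. Use the second inequality for one of them and the first for the others. With \eqref{eq:sep}, this gives
\begin{equation}
|B_{E_\zeta}(\zeta)|\ge3^{r_m-1}\eps\ge\tfrac13\,\eps\,n_m\,e^{3m+\kappa}.
\label{eq:gain}
\end{equation}

\subsection{Correcting the reset law}

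For $\zeta\in F'$, let $u_\zeta$ be the inverse Laplace transform of $B_{E_\zeta}(z)/(1+z)^3$. It is real and bounded, and $u_\zeta(0)=0$. Fourier inversion gives
\[
\|u_\zeta'-u_\zeta\|_\infty\le\frac1{2\pi}\int\frac{d\xi}{1+\xi^2}=\frac12 .
\]
The functions $e^{-s}(1\pm u_\zeta(s))$ therefore decrease from $1$ to $0$. Since $\widehat u_\zeta=0$ on $E_\zeta$, they are calibrated age densities that match ridge on $F'\setminus\{\zeta\}$. Proposition~\ref{prop:exact} and Lemma~\ref{lem:delay}(c) imply
\begin{equation}
\|e^{-s}u_\zeta\|_\infty\le C\eta_{F'} .
\label{eq:corrector}
\end{equation}

Let $p$ satisfy \eqref{eq:agree}. Put $a_\zeta=-\widehat G(\zeta-1)/\widehat u_\zeta(\zeta)$ and $\bar a=\sum_{\zeta\in F'}|a_\zeta|$. By \eqref{eq:gain},
\[
\bar a\le Ce^{-\kappa}\sum_{m\ge0}8^me^{-3m}\le Ce^{-\kappa}.
\]
The mixture
\[
\widetilde p=\frac1{1+\bar a}\Bigl(p+\sum_{\zeta\in F'}|a_\zeta|\,e^{-s}\bigl(1+\operatorname{sgn}(a_\zeta)u_\zeta\bigr)\Bigr)
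\]
is an age density, and is calibrated if $p$ is. Its discrepancy is $\widetilde G=(G+\sum a_\zeta e^{-s}u_\zeta)/(1+\bar a)$, whose transform vanishes on $F'-1$. By \eqref{eq:corrector},
\[
|G(s)|\le(1+Ce^{-\kappa})\,|\widetilde G(s)|+Ce^{-\kappa}\eta_{F'} .
\]
Apply Proposition~\ref{prop:exact} to $\widetilde p$ and Lemma~\ref{lem:delay}(c) to $F'$. With $\kappa=1$, we obtain (iii) and the upper bound in (i). Under \eqref{eq:HF}, we obtain $\limsup\Delta/\eta_F\le\pi+Ce^{-\kappa}$ for each fixed $\kappa$. Letting $\kappa\to\infty$ gives the upper bound in (ii).

\section{Beyond Poisson: Reset Laws That Reproduce Ridge}
\label{sec:lower}

For the lower bounds we may assume $D(0)<\infty$. Fix $\delta\in(0,1)$. A Fej\'er mean of the $2\pi$-periodic sawtooth equal to $t$ on $(-\pi,\pi)$ provides a real trigonometric polynomial with
\[
W(t)=\sum_{0<|j|\le J}\gamma_je^{ijt},\qquad W'\le1,\qquad\max W\ge\pi-\delta .
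\]
Choose $\chi\in C_c^\infty(0,\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $[\delta/3,2\delta/3]$. Let $\omega=\max(\omega_*,\Omega'_\delta)$, where $\Omega'_\delta$ is a large constant depending only on $\delta$.

Set $B(z)=B_F(z)(1-z)/(1+z)$. Then $|B|\le1$ on $\Re z\ge0$, and $B(i\xi)=e^{-i\Phi(\xi)}$, where $\Phi$ is odd and
\[
\Phi'(\xi)=D(\xi)+\frac2{1+\xi^2}.
\]
For $\omega/2\le|t|\le(J+1)\omega$, termwise comparison gives $|D'(t)|\le C_\delta|D'(\omega)|$. By Lemma~\ref{lem:delay}(a), $|\Phi''(t)|\le C_\delta\epsilon_\omega$ on this range, where $\epsilon_\omega=\log(2\omega)/\omega$. Hence, for $0<|j|\le J$ and all real $\xi$,
\begin{equation}
\bigl|e^{-i[\Phi(j\omega+\xi)-\Phi(j\omega)-\xi\Phi'(j\omega)]}-1\bigr|\le C_\delta\,\epsilon_\omega\,\xi^2 .
\label{eq:phase}
\end{equation}
For $|\xi|\le\omega/2$ this is Taylor's formula. For larger $|\xi|$ it follows from the trivial bound $2$.

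The harmonics of $W$ are delayed by different amounts, so we offset them in advance. Put $t_j=\Phi'(\omega)-\Phi'(j\omega)\ge0$ and
\[
v(s)=\frac1\omega\sum_{0<|j|\le J}\gamma_j\,e^{i\Phi(j\omega)}\,\chi(s-t_j)\,e^{ij\omega s}.
\]
Then $v\in C_c^\infty(0,\infty)$ is real and $\|v\|_\infty\le C_\delta/\omega$. Define $u$ by $\widehat u=B\widehat v$. This transform is analytic and rapidly decreasing in the right half-plane. So $u$ is real, smooth and bounded, and it vanishes on $(-\infty,0]$.

Let $s_*=\Phi'(\omega)$. At $z=i(j\omega+\xi)$, the $j$th term of $\widehat u$ is the transform of $\omega^{-1}\gamma_j\chi(s-s_*)e^{ij\omega s}$ multiplied by the exponential in \eqref{eq:phase}. Fourier inversion and the rapid decay of $\widehat\chi$ give, uniformly in $s$,
\begin{equation}
\omega u(s)=\chi(s-s_*)W(\omega s)+O_\delta(\epsilon_\omega),\qquad
u'(s)=\chi(s-s_*)W'(\omega s)+O_\delta(\epsilon_\omega).
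\label{eq:packet}
\end{equation}
For large $\Omega'_\delta$ we thus have $u'-u\le1+\delta$. The function
\[
p(s)=e^{-s}\Bigl(1+\frac{u(s)}{1+\delta}\Bigr)
\]
is then nonincreasing from $1$ to $0$, and it has integral $1$ because $B(1)=0$. It is the survival function of a calibrated reset law with a smooth density.

This law satisfies \eqref{eq:agree}. Indeed, for $\zeta\in Z$,
\[
|\widehat G(\zeta-1)|\le|B_F(\zeta)|\,|\widehat v(\zeta)|\le\frac{C_\delta}{\omega\zeta}|B_F(\zeta)| .
\]
The right side is zero if $\eps=0$. If $\eps>0$, it is at most $\eps$ for large $\Omega'_\delta$, by \eqref{eq:cover}.

Finally, for large $\Omega'_\delta$ we have $s_*\le D(\omega)+\delta$, and the interval where $\chi(s-s_*)=1$ contains a full period of $W(\omega s)$. By \eqref{eq:packet} and $D(\omega)\le D(\omega_*)$,
\[
\Delta(\Lambda,\eps)\ge(\pi-2\delta)e^{-3\delta}\,\frac{e^{-D(\omega)}}{\omega}\ge(\pi-2\delta)e^{-3\delta}\,\frac{\omega_*}{\omega}\,\eta .
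\]
Since $\omega_*/\omega\ge1/\Omega'_\delta$, taking $\delta=1/2$ proves the lower bound in (i). Under \eqref{eq:HF}, eventually $\omega=\omega_*$ by Lemma~\ref{lem:delay}(b). Letting $\delta\downarrow0$ proves the lower bound in (ii). This completes the proof of Theorem~\ref{thm:main}.

\section{Illustrations}
\label{sec:examples}

\subsection{Finite designs}

Let $\Lambda$ consist of the $d$ distinct positive eigenvalues of $H$. Exact agreement on $\Lambda$ means that the stationary mean equals the ridge estimator for every response $y$.

\begin{corollary}
\label{cor:finite}
For every such spectrum, $\Delta(\Lambda,0)\ge c/d$. This order is optimal: if $\Lambda=\{\lambda,2\lambda,\dots,d\lambda\}$, then $\Delta(\Lambda,0)\sim\pi/(2d)$. If instead $T=\sum_{\mu\in\Lambda}(1+\mu/\lambda)\to\infty$ and $(1+\|H\|/\lambda)^2\le T/\log T$, then
\[
\Delta(\Lambda,0)\sim\frac{\pi}{2\sqrt{eT}} .
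\]
\end{corollary}

\begin{proof}
The bound $D(\omega)\le d/\omega$ gives $\eta\ge1/(ed)$. For the equally spaced spectrum, comparison with an integral gives $D(\omega)=\log(1+d^2/\omega^2)+O(1/\omega)$ for $\omega\ge1$. Thus $\eta\sim1/(2d)$ and $e^{-D(0)}=O(d^{-2})$, so \eqref{eq:HF} holds.

For the last statement, write $\omega=t\sqrt T$ and $t_0=(\log T)^{-1/2}$. Then
\[
\frac{e^{-2/t^2}}{t}\le\sqrt T\,\frac{e^{-D(\omega)}}{\omega}\le\frac{e^{-2/(t^2+t_0^2)}}{t}.
\]
The right side is at most $T^{-1/2}$ for $T^{-1/2}\le t\le t_0$, and at most $e^{-1/t^2}/t$ for $t\ge t_0$. On compact subsets of $(0,\infty)$ it converges uniformly to the left side, which is largest at $t=2$. Hence
\begin{equation}
\eta\sim\frac1{2\sqrt{eT}},\qquad e^{-D(0)}\le T^{-2}=o(\eta),
\label{eq:trace}
\end{equation}
and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

Second moments do not restore uniqueness. For $H\succ0$, the covariance and risk formulas of \cite{Jol} involve the reset law only through the values $g_S(\mu_i)$ and $g_S(\mu_i+\mu_j)$. Apply Corollary~\ref{cor:finite} to this enlarged set. It yields a law at distance at least $c/d^2$ from the exponential with the same stationary mean, covariance and risk as Poisson resetting.

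\subsection{Approximate agreement on an interval}

Let $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$.

\begin{corollary}
\label{cor:interval}
Fix $0\le\mu_-<\mu_+<\infty$, and put $\alpha=1+\mu_-/\lambda$ and $\beta=1+\mu_+/\lambda$. As $\eps\downarrow0$,
\[
\Delta\bigl((\mu_-,\mu_+],\eps\bigr)\sim\pi\sqrt{\frac{\mathbf K(\alpha/\beta)}{2e\beta\log(1/\eps)}},
\qquad
\Delta\bigl((0,\infty),\eps\bigr)\sim\frac{\pi^2}{2e\log(1/\eps)} .
\]
\end{corollary}

Appendix~\ref{app:examples} computes the two indices. The order in the second formula is the one familiar from Tauberian remainder theory \cite{Kor}. The first formula shows that losing the high curvatures replaces this order by its square root, although uniqueness survives.

\section{Conclusion and discussion}

Agreement with ridge identifies Poisson resetting to an accuracy governed by the index $\eta_F$, for every spectrum and every tolerance. Exact uniqueness holds precisely when the index vanishes. It never vanishes for a finite design, and positive tolerances allow at best logarithmic accuracy. Reset schedules that differ substantially from Poisson can therefore give the same estimator, or one that is extremely close to it.

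We have not optimized the absolute constants in Theorem~\ref{thm:main}(i), and we have not determined the ratio $\Delta/\eta_F$ when \eqref{eq:HF} fails. The argument relies on the scalar filter representation, so it does not cover anisotropic resetting or non-quadratic losses.

\appendix

\section{Derivations for Section~\ref{sec:main}}
\label{app:main}

\subsection{Existence of a resolved spectrum}

Cauchy's formula evaluates \eqref{eq:volume} as
\[
V(F)=\prod_{\zeta<\zeta'}\rho(\zeta,\zeta')^2\prod_{\zeta}(2\eps^2\zeta)^{-1},
\]
with all points taken in $F$. Deleting a point with $2\eps^2\zeta\ge1$ does not decrease $V$. We may therefore restrict to a compact subset of $\overline Z$, on which $\rho\le\rho_0<1$. There, a set of $n$ points has $V\le\rho_0^{n(n-1)}\eps^{-2n}$, so only finitely many sizes matter. For each size, the product is continuous in the points and vanishes when two coincide. A maximizer exists by compactness.

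\subsection{Proof of Lemma~\ref{lem:delay}}

The function $e^{-D(\omega)}/\omega$ is continuous, positive and tends to zero, so $\omega_*$ exists.

(a) We have $\omega|D'(\omega)|=\sum4\zeta\omega^2/(\zeta^2+\omega^2)^2$. The lower bound follows from $\zeta^2+\omega^2\le2\zeta^2\omega^2$. For the upper bound,
\[
\tfrac38\,\omega|D'(\omega)|\le\sum_{\zeta}\frac{6\zeta\omega^2}{(\zeta^2+\omega^2)(\zeta^2+4\omega^2)}=D(\omega)-D(2\omega)\le Y(\omega)+\log2,
\]
where the last step uses $Y(2\omega)\ge0$. If $\omega\ge\omega_*$, then $Y(\omega)=D(\omega)-D(\omega_*)+\log(\omega/\omega_*)\le\log\omega$.

(b) Since $D(0)-D(\omega)\le2\omega^2\sum\zeta^{-3}$, part (a) gives
\[
\log\bigl(\eta e^{D(0)}\bigr)\le Y(\omega)+6\omega^4(1+Y(\omega)).
\]
Under \eqref{eq:HF} the left side tends to infinity, which proves the first assertion. The second follows from $Y(\omega_*)=0$.

(c) Clearly $\eta_{F'}\ge\eta_F$. By hypothesis,
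\[
\log\frac{e^{-D_{F'}(\omega)}}{\omega\,\eta_F}\le-Y(\omega)+\frac\kappa\omega\bigl[\log(2\omega)+\log(1+Y(\omega))\bigr].
\]
The right side is bounded above in terms of $\kappa$ alone. For $\omega\ge\kappa$ it is at most $\kappa\log(2\omega)/\omega$. Under \eqref{eq:HF} it tends to $-\infty$ uniformly on bounded sets, by (b). Hence $\eta_{F'}/\eta_F\to1$. Taking $\omega=1$ gives $e^{-D_{F'}(0)}\le e^{-D_{F'}(1)}=o(\eta_{F'})$. \qed

\section{Derivations for Section~\ref{sec:examples}}
\label{app:examples}

\subsection{The potential of the resolved spectrum}

Let $L=\log(1/\eps)\to\infty$, $\ell=-\log\rho$ and $U(t)=\sum_{\zeta\in F}\ell(t,\zeta)\ge0$. By \eqref{eq:cover},
\begin{equation}
U(t)\ge L-\tfrac12\log(2t)\qquad(t\in\overline Z).
\label{eq:Ulower}
\end{equation}
By \eqref{eq:sep}, every $\zeta\in F$ satisfies $\zeta\le\eps^{-2}$ and $\sum_{\zeta'\ne\zeta}\ell(\zeta,\zeta')\le L$. A dyadic block thus holds at most $1+L/\log3$ points, and $|F|=O(L^2)$.

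The kernel $\ell(t,\zeta)=\log\coth(\frac12|\log(t/\zeta)|)$ is convex in $\log t$ on either side of $\zeta$. Between two consecutive points of $F$, the sum over all the other points is therefore bounded by its larger endpoint value, which is at most $L$. Outside the convex hull of $F$, monotonicity gives the same bound for the sum over all but the nearest point. So $U(t)\le L+2\max_{\zeta\in F}\ell(t,\zeta)$ for all $t>0$.

Let $\varpi$ be a probability measure with $\sup_{\zeta\ge1}\int e^{\ell(t,\zeta)/4}d\varpi(t)\le A$. Jensen's inequality gives
\begin{equation}
\int U\,d\varpi\le L+8\log(A|F|)=L+O_A(\log L).
\label{eq:Uupper}
\end{equation}

\subsection{A bounded window}

Here $\overline Z=[\alpha,\beta]$. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\alpha/\beta$, and let $\mathbf K',\mathbf E'$ be those of the complementary modulus. With $P(t)=|(t^2-\alpha^2)(t^2-\beta^2)|^{1/2}$, the standard evaluations are
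\[
\int_0^\alpha\frac{dt}{P}=\frac{\mathbf K}{\beta},\quad
\int_0^\alpha\frac{t^2dt}{P}=\beta(\mathbf K-\mathbf E),\quad
\int_\alpha^\beta\frac{dt}{P}=\frac{\mathbf K'}{\beta},\quad
\int_\alpha^\beta\frac{t^2dt}{P}=\beta\mathbf E'.
\]
Put $c_0=\beta^2(1-\mathbf E/\mathbf K)$. Then $\int_0^\alpha(t^2-c_0)P(t)^{-1}dt=0$, so $0<c_0<\alpha^2$. Consider the positive measure
\[
d\sigma(t)=\frac{t^2-c_0}{\pi P(t)}\,dt\qquad\text{on }(\alpha,\beta).
\]
By Legendre's relation $\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2$, its mass is $\beta/(2\mathbf K)$.

The potential $\Psi(x)=\int\ell(t,x)\,d\sigma(t)$ is continuous, with $\Psi(0)=0$. Substituting $v=t^2$ and using the Cauchy transform of the arcsine law, we find
\[
\Psi'(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{\alpha^2}^{\beta^2}\frac{(v-c_0)\,dv}{(v-x^2)\sqrt{(v-\alpha^2)(\beta^2-v)}}
=\begin{cases}1+(x^2-c_0)/P(x),&0<x<\alpha,\\[2pt]1,&\alpha<x<\beta.\end{cases}
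\]
By the choice of $c_0$, $\Psi(x)=x$ on $[\alpha,\beta]$.

The normalized measure $\sigma$ meets the hypothesis of \eqref{eq:Uupper}, because the singularities of the integrand have total order at most $3/4$. Together with \eqref{eq:Ulower}, this gives
\[
T:=\sum_{\zeta\in F}\zeta=\int U\,d\sigma=\frac{\beta}{2\mathbf K}\bigl(L+O(\log L)\bigr),
\]
with an implied constant depending on $\alpha$ and $\beta$. As $F\subset[\alpha,\beta]$, the calculation \eqref{eq:trace} applies to $F$. Theorem~\ref{thm:main}(ii) yields the first formula of Corollary~\ref{cor:interval}.

\subsection{The full half-line}

Here $\overline Z=[1,\infty)$. Consider the probability measures $d\varpi_\omega=2\omega^2t\,(t^2+\omega^2)^{-2}dt$ on $(0,\infty)$. Their densities in the variable $\log t$ are uniformly bounded, so \eqref{eq:Uupper} holds uniformly in $\omega$. Integration by parts gives
\[
\int\ell(t,\zeta)\,d\varpi_\omega(t)=\mathrm{p.v.}\!\int_0^\infty\frac{\omega^2}{t^2+\omega^2}\,\frac{2\zeta}{\zeta^2-t^2}\,dt=\frac{\pi\omega\zeta}{\zeta^2+\omega^2}.
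\]
Thus $D(\omega)=\frac2{\pi\omega}\int U\,d\varpi_\omega$. By \eqref{eq:Ulower} and \eqref{eq:Uupper}, for $\omega\ge1$,
\[
\frac{2L}{\pi}\,\frac{\omega}{1+\omega^2}-O\Bigl(\frac{\log(2\omega)}{\omega}\Bigr)\le D(\omega)\le\frac{2L+O(\log L)}{\pi\omega}.
\]
For large $L$, it follows that $D(\omega)\ge cL^{1/3}$ when $0\le\omega\le L^{2/3}$. For $\omega\ge L^{2/3}$ we have $D(\omega)=2L/(\pi\omega)+o(1)$ uniformly. Hence $\eta\sim\pi/(2eL)$, and \eqref{eq:HF} holds. Theorem~\ref{thm:main}(ii) yields the second formula. \qed

\end{document}
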